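# An Inertial Self-Adaptive Algorithm for Split Null Point and Common Fixed Point Problems with an Unbounded Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split null point and common fixed point problem for countably many multivalued demicontractive mappings, under the usual endpoint and demiclosedness conditions, when the linear operator $T$ is only closed and densely defined. The target space is uniformly convex and smooth; for unbounded $T$ it suffices that it is also separable or a Hilbert space. We give an explicit inertial algorithm that uses no operator norm and converges strongly to a solution whenever one exists. It can be made to select the solution $p$ of the usual viscosity variational inequality if a bound for $\|Tp\|$ is supplied, or if the solutions are dense in the weak solutions. For unbounded $T$ on a separable Hilbert space, no deterministic method that consults finitely many of the mappings per step can make this selection in all cases. For bounded $T$, the algorithm and the theorem of Zhang and Wang are special cases.

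**Keywords.** Closed linear operator; Multivalued demicontractive mapping; Self-adaptive step size; Split null point; Strong convergence.

## 1. Introduction

In a split problem, one constraint is imposed on an unknown $x$ and another on its image $Tx$. For maximal monotone operators $A$, $B$ on Hilbert spaces and a bounded linear operator $T$, Byrne et al. [4] studied the problem

$$\text{find } x\in A^{-1}0\cap T^{-1}(B^{-1}0). \tag{1.1}$$

They proved weak convergence of the iteration

$$x_{n+1}=J^A_\mu\big(x_n-\lambda T^*(I-J^B_\mu)Tx_n\big),\qquad 0<\lambda<2/\|T\|^2, \tag{1.2}$$

and strong convergence of an anchored version. Eslamian et al. [9] allowed $B$ to act on a Banach space and added finitely many demicontractive fixed point constraints.

The step sizes of these methods depend on $\|T\|$. López et al. [11] removed this dependence for the split feasibility problem, and Wang et al. [16] did so for (1.1) with multivalued demicontractive constraints. In 2023, Zhang and Wang [18] considered a bounded operator $T$ from a Hilbert space $\mathscr H$ into a uniformly convex and smooth space $E$, and the solution set

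$$\Omega=A^{-1}0\cap T^{-1}(B^{-1}0)\cap\bigcap_{i=1}^\infty Fix(S_i).$$

Their algorithm is

$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
u_n=J^A_{\phi_n}\big(w_n-\lambda_nT^*J_E(I-Q^B_{\eta_n})Tw_n\big),\\
y_n=\delta_{n,0}u_n+\sum_{i=1}^n\delta_{n,i}v_{n,i},\quad v_{n,i}\in S_iu_n,\\
x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nD)y_n,
\end{cases} \tag{1.3}$$

with a self-adaptive step size $\lambda_n$. They proved that $\{x_n\}$ converges strongly to the solution of

$$p\in\Omega,\qquad \langle(\gamma f-D)p,q-p\rangle\le0\quad\forall q\in\Omega. \tag{1.4}$$

Later work treats other inertial schemes, demimetric mappings and pairs of Banach spaces; see [1, 3, 13].

In all of these results $\|T\|$ must be finite, even when its value is not used. This excludes constraints on derivatives when $\mathscr H=L^2$. Passing to the graph norm is not a remedy, because the hypotheses on $A$ and $S_i$ refer to the inner product of $\mathscr H$. Unbounded operators have been treated for linear equations by Krylov methods [5, 6], and for convex minimization in Hilbert spaces by an alternating direction method whose steps are implicit in the operator [10]. We know of no explicit strongly convergent method for the present problem with unbounded $T$.

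Three difficulties arise. The iterates may leave the domain of $T$, and (1.3) can fail even when they do not (Example 4.1). If $T$ is replaced by a bounded approximation $T_m$, then $T_mq$ need not be a null point of $B$ for $q\in\Omega$, and the size of the error is unknown. Finally, $\Omega$ need not be closed.

In this paper we extend the theorem of Zhang and Wang to closed, densely defined operators. We replace $Tw_n$ by

$$T_mw_n+(I-\Pi_m)s_n,$$

where $T_m$ is the bounded extension of $\Pi_mT$ and $s_n$ is an auxiliary variable. This expression is exact at every solution for a suitable value of $s_n$, so no rate of approximation is needed. The algorithm chooses the level $m$ itself. Suitable operators $\Pi_m$ exist whenever $E$ is separable or a Hilbert space, and $\Pi_m=I$ recovers (1.3) for bounded $T$.

Theorem 3.2 gives strong convergence to a point of $\Omega$ with no qualification condition. It also identifies the limit with the solution of (1.4) under an a priori bound or a density condition. Theorem 3.6 shows that these two conditions cannot both be omitted.

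Testing against functionals in the domain of $T^*$ is in the spirit of the dual least squares method [8, Section 3.3]. The update of $s_n$ in the dual space follows the approach of [2, 15].

## 2. Preliminaries

Let $\mathscr H$ be a real Hilbert space and $E$ a real uniformly convex and smooth Banach space. Then $E$ is reflexive, and the normalized duality mapping $J_E:E\to E^*$ is a homogeneous bijection. Its inverse is the derivative of $\frac12\|\cdot\|^2$ on $E^*$ and is uniformly continuous on bounded sets. We write $\rightharpoonup$ for weak convergence and $\operatorname{gra}$ for graphs.

For a maximal monotone $A$ on $\mathscr H$, the resolvent $J^A_\phi=(I+\phi A)^{-1}$ is firmly nonexpansive. For a maximal monotone $B:E\to2^{E^*}$, the metric resolvent $Q^B_\eta:E\to E$ is determined by $J_E(a-Q^B_\eta a)\in\eta BQ^B_\eta a$. Monotonicity gives

$$\langle a-\omega,J_E(a-Q^B_\eta a)\rangle\ge\|a-Q^B_\eta a\|^2,\qquad a\in E,\ \omega\in B^{-1}0. \tag{2.1}$$

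The set $B^{-1}0$ is closed and convex. If $\psi_j\in B\omega_j$, $\omega_j\rightharpoonup\omega$ and $\|\psi_j\|\to0$, then $0\in B\omega$. The same facts hold for $A$.

Let $CB(\mathscr H)$ be the family of nonempty closed bounded subsets of $\mathscr H$, with Hausdorff metric $H$.

**Definition 2.1.** A mapping $S:\mathscr H\to CB(\mathscr H)$ with $Fix(S)=\{q:q\in Sq\}\neq\emptyset$ is *$k$-demicontractive*, where $0\le k<1$, if

$$H(Sx,Sq)^2\le\|x-q\|^2+k\,d(x,Sx)^2\qquad\forall x\in\mathscr H,\ q\in Fix(S).$$

It satisfies the *endpoint condition* if $Sq=\{q\}$ for all $q\in Fix(S)$. We call $I-S$ *demiclosed at zero* if $x_j\rightharpoonup x$, $v_j\in Sx_j$ and $x_j-v_j\to0$ imply $x\in Fix(S)$.

For a $k$-demicontractive mapping with the endpoint condition, $\|v-q\|\le H(Sx,Sq)$ for $v\in Sx$ and $q\in Fix(S)$. Hence

$$2\langle x-q,x-v\rangle\ge(1-k)\|x-v\|^2\qquad\forall x\in\mathscr H,\ v\in Sx. \tag{2.2}$$

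Conversely, any $q$ satisfying (2.2) is a fixed point, as one sees by taking $x=q$. Thus $Fix(S)$ is closed and convex.

Let $T:\operatorname{dom}T\subset\mathscr H\to E$ be linear, closed and densely defined. Then $T^*$ is closed, and $\operatorname{dom}T^*$ is dense in $E^*$ because $E$ is reflexive. A *core* for $T^*$ is a subspace of $\operatorname{dom}T^*$ that is dense in the graph norm. If $\mathscr C$ is a core, the Hahn–Banach theorem applied to $\operatorname{gra}T$ gives

$$\langle\omega,\psi\rangle=\langle x,T^*\psi\rangle\ \ \forall\psi\in\mathscr C\quad\Longrightarrow\quad x\in\operatorname{dom}T\ \text{ and }\ Tx=\omega. \tag{2.3}$$

**Definition 2.2.** A sequence $\{\Pi_m\}_{m\ge1}$ of bounded linear operators on $E$ is *admissible for $T$* if

(i) $\Pi_m^*E^*\subset\operatorname{dom}T^*$ for every $m$;

(ii) $E_0=\{\omega\in E:\Pi_m\omega=\omega\text{ for all large }m\}$ is dense in $E$;

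(iii) $\mathscr C=\{\psi\in E^*:\Pi_m^*\psi=\psi\text{ for all large }m\}$ is a core for $T^*$.

By the closed graph theorem, $T^*\Pi_m^*$ is bounded. It is therefore the adjoint of a bounded operator $T_m:\mathscr H\to E$, and $T_mx=\Pi_mTx$ for $x\in\operatorname{dom}T$. Neither $\{\|\Pi_m\|\}$ nor $\{\|T_m\|\}$ is assumed to be bounded.

**Lemma 2.3.** *An admissible sequence exists if $T$ is bounded, if $E$ is a Hilbert space, or if $E$ is separable. In the last case the $\Pi_m$ can be taken of finite rank.*

*Proof.* If $T$ is bounded, take $\Pi_m=I$. If $E$ is a Hilbert space, take the spectral projection of $TT^*$ for $[0,m]$.

For separable $E$ we use Markushevich's classical biorthogonalization. The reflexive space $X=\operatorname{gra}T^*$ injects continuously into $E^*$, so the adjoint map $E\to X^*$ has dense range. Hence $X^*$ and $X$ are separable. Choose $\{\omega_j\}$ dense in $E$ and $\{\psi_j\}$ dense in $\operatorname{dom}T^*$ for the graph norm.

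Let $\Pi$ be a finite rank projection with $\operatorname{ran}\Pi^*\subset\operatorname{dom}T^*$. Suppose that

$$\omega\in\ker\Pi,\qquad \psi\in\ker\Pi^*\cap\operatorname{dom}T^*,\qquad \langle\omega,\psi\rangle=1.$$

Then $\Pi+\langle\cdot,\psi\rangle\omega$ is a projection with range $\operatorname{ran}\Pi+\mathbb R\omega$, and its adjoint has range $\operatorname{ran}\Pi^*+\mathbb R\psi$. We use this in two ways.

- If $\omega=(I-\Pi)\omega_j\ne0$, choose $\psi'\in\operatorname{dom}T^*$ with $\langle\omega,\psi'\rangle=1$ and put $\psi=(I-\Pi^*)\psi'$. This adds $\omega_j$ to the range.
- If $\psi=(I-\Pi^*)\psi_j\ne0$, choose $\omega'\in E$ with $\langle\omega',\psi\rangle=1$ and put $\omega=(I-\Pi)\omega'$. This adds $\psi_j$ to the range of the adjoint.

Starting from $\Pi=0$ and alternating these operations, we obtain projections $\Pi_m$ satisfying (i), with $\Pi_m\omega_j=\omega_j$ and $\Pi_m^*\psi_j=\psi_j$ for $j\le m$. □

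For $\sigma,s\in E$ and $c\in E^*$, put

$$\Phi(\sigma,s)=\|\sigma\|^2-2\langle\sigma,J_Es\rangle+\|s\|^2,\qquad \Delta(s,c)=\|J_Es-c\|^2-\|s\|^2+2\langle s,c\rangle.$$

The function $\Phi$ is Alber's functional [2].

**Lemma 2.4.** *The following statements hold.*

(i) *$\Phi(\sigma,s)\ge(\|\sigma\|-\|s\|)^2$ and $\Delta(s,c)\ge0$.*

(ii) *$\Phi\big(\sigma,J_E^{-1}(J_Es-c)\big)=\Phi(\sigma,s)-2\langle s-\sigma,c\rangle+\Delta(s,c)$.*

(iii) *$\Phi(\sigma,(1-\alpha)s)\le(1-\alpha)\Phi(\sigma,s)+\alpha\|\sigma\|^2$ for $\alpha\in[0,1]$.*

(iv) *As $\lambda\downarrow0$, $\Delta(s,\lambda c)/\lambda\to0$ uniformly for $s$ and $c$ in bounded sets.*

*Proof.* Part (i) follows from $\|J_Es\|=\|s\|$ and the convexity of $\|\cdot\|^2$ on $E^*$. Parts (ii) and (iii) follow by expansion. Part (iv) follows from

$$\Delta(s,\lambda c)=2\lambda\int_0^1\big\langle s-J_E^{-1}(J_Es-t\lambda c),c\big\rangle\,dt$$

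and the uniform continuity of $J_E^{-1}$ on bounded sets. □

**Lemma 2.5** ([12]). *If $D$ is bounded and self-adjoint and $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, where $\bar\gamma>0$, then $\|I-\alpha D\|\le1-\alpha\bar\gamma$ for $0<\alpha\le\|D\|^{-1}$.*

**Lemma 2.6** ([17]). *Let $V_n\ge0$ satisfy $V_{n+1}\le(1-t_n)V_n+t_n\beta_n$ for large $n$, where $t_n\in[0,1]$ and $\sum t_n=\infty$. If $\beta\ge0$ and $\limsup\beta_n\le\beta$, then $\limsup V_n\le\beta$.*

The cited result is the case $\beta=0$. The general case follows by applying it to $\max\{V_n-\beta,0\}$.

## 3. Main Results

Our standing assumptions are as follows.

$(A_1)$ $\mathscr H$ is a Hilbert space, $E$ is uniformly convex and smooth, $T:\operatorname{dom}T\subset\mathscr H\to E$ is linear, closed and densely defined, and $\{\Pi_m\}$ is admissible for $T$.

$(A_2)$ For each $i\ge1$, $S_i:\mathscr H\to CB(\mathscr H)$ is $k_i$-demicontractive and satisfies the endpoint condition, and $I-S_i$ is demiclosed at zero.

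$(A_3)$ $A:\mathscr H\to2^{\mathscr H}$ and $B:E\to2^{E^*}$ are maximal monotone, $\inf\phi_n>0$ and $\inf\eta_n>0$.

$(A_4)$ $D$ is as in Lemma 2.5 with $\|D\|\le1$, $f:\mathscr H\to\mathscr H$ is a contraction with coefficient $\rho\in(0,1)$, and $0<\gamma<\bar\gamma/\rho$.

$(A_5)$ $\Omega=\{q\in Z\cap\operatorname{dom}T:0\in BTq\}\ne\emptyset$, where $Z=A^{-1}0\cap\bigcap_iFix(S_i)$.

Put $h=\gamma f-D$ and $\mu=\bar\gamma-\gamma\rho\in(0,1)$. Then $-h$ is Lipschitz and $\mu$-strongly monotone. We define the set of *weak solutions* by

$$\Omega_w=\{x\in Z:\langle x,T^*\psi\rangle\le\langle\omega,\psi\rangle\text{ whenever }\psi\in B\omega\cap\mathscr C\}.$$

It is closed and convex, and it contains $\Omega$ because $B$ is monotone.

**Algorithm 3.1.** Fix $R\in[0,\infty]$ and $x_1,x_2\in\mathscr H$. Put $s_2=0\in E$, $r_2=0$ and $m_1=1$. For $n\ge2$, proceed as follows.

*Inertia.* Choose $\theta_n$ with $|\theta_n|\|x_n-x_{n-1}\|\le\xi_n$, and put

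$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad F_n=\|(I-J^A_{\phi_n})w_n\|^2.$$

*Trial at level $m$.* Compute $a=T_mw_n+(I-\Pi_m)s_n$.

- If $\|a\|-R-r_n\le\|a-Q^B_{\eta_n}a\|$, put $e=0$ and $b=J_E(a-Q^B_{\eta_n}a)$.
- Otherwise, put $e=\|a\|-R-r_n$ and $b=eJ_Ea/\|a\|$.

Set

$$g=\tfrac12\|b\|^2,\qquad G=\|T_m^*b\|^2+e^2,\qquad c=b-\Pi_m^*b.$$

If $b=0$, put $\lambda=0$. Otherwise, let $\lambda$ be the first of the numbers

$$2^{-j}\,\frac{\tau_ng}{F_n+G+\|c\|^2},\qquad j=0,1,2,\dots, \tag{3.1}$$

for which

$$\lambda^2G+\Delta(s_n,\lambda c)\le\tau_n\lambda g. \tag{3.2}$$

Call the level $m$ *acceptable* if

$$m=1,\quad\text{or}\quad\lambda g\ge m\alpha_n,\quad\text{or}\quad m\|b\|(1+\|a\|)\le1. \tag{3.3}$$

*Choice of level.* Try $m=m_{n-1}+1,m_{n-1},\dots,1$ in this order, and let $m_n$ be the first acceptable level. Denote its quantities by $a_n,b_n,c_n,e_n,g_n,G_n,\lambda_n$.

*Update.* With arbitrary $v_{n,i}\in S_iu_n$, put

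$$\begin{cases}
z_n=w_n-\lambda_nT_{m_n}^*b_n,\\
u_n=J^A_{\phi_n}z_n,\\
y_n=\delta_{n,0}u_n+\sum_{i=1}^n\delta_{n,i}v_{n,i},\\
x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nD)y_n,\\
s_{n+1}=(1-\alpha_n)J_E^{-1}(J_Es_n-\lambda_nc_n),\\
r_{n+1}=(1-\alpha_n)(r_n+\lambda_ne_n).
\end{cases} \tag{3.4}$$

**Theorem 3.2.** *Assume $(A_1)$–$(A_5)$ and the following conditions:*

$(C_1)$ *$\delta_{n,i}\ge0$, $\sum_{i=0}^n\delta_{n,i}=1$, $\liminf_n\delta_{n,i}>0$ for each $i\ge1$, and $\limsup_n\kappa_n<1$, where $\kappa_n=\sum_{i=1}^n\delta_{n,i}/(1-k_i)$;*

$(C_2)$ *$\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\xi_n\ge0$ and $\xi_n/\alpha_n\to0$;*

$(C_3)$ *$\inf\tau_n>0$ and $\limsup\tau_n<4$.*

*Then Algorithm 3.1 is well defined, and the following statements hold.*

(i) *Let $R<\infty$ and $\ell(q)=\max\{\|Tq\|-R,0\}$. Then $\{x_n\}$ converges strongly to the unique $p\in\Omega$ such that*

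$$\langle(\gamma f-D)p,q-p\rangle\le\ell(p)\big(\ell(q)-\ell(p)\big)\qquad\forall q\in\Omega, \tag{3.5}$$

*and $r_n\to\ell(p)$. In particular, $p$ solves (1.4) if $r_n\to0$. If (1.4) has a solution $p^*$ with $\|Tp^*\|\le R$, then $p=p^*$.*

(ii) *Let $R=\infty$, and let $p$ be the unique point of $\Omega_w$ such that*

$$\langle(\gamma f-D)p,q-p\rangle\le0\qquad\forall q\in\Omega_w. \tag{3.6}$$

*If $p\in\overline\Omega$, in particular if $\Omega$ is dense in $\Omega_w$, then $\{x_n\}$ converges strongly to $p$. In that case $p$ is the solution of (1.4) whenever (1.4) has one.*

(iii) *In case (i), the set $N_0=\{n:m_n\|b_n\|(1+\|a_n\|)\le1\}$ is infinite and $a_n\rightharpoonup Tp$ along $N_0$. This convergence is strong if $\|Tp\|\ge R$, for example if $R=0$.*

**Remark 3.3.** Iteration $n$ makes $m_{n-1}+2-m_n$ trials, so the first $N$ iterations use at most $2N$ resolvents of $B$. The search (3.1)–(3.2) involves no further evaluation of $T_m$, $A$, $B$ or $S_i$. It stops at $j=0$ if $c=0$, or if $E$ is a Hilbert space, where $\Delta(s,\lambda c)=\lambda^2\|c\|^2$.

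*Proof of Theorem 3.2.*

**Step 1.** We describe the limit in both cases at once. Put

$$K=\{(q,t)\in\Omega\times[0,\infty):\|Tq\|\le R+t\},\qquad
\widehat K=\begin{cases}K,&R<\infty,\\ \Omega_w\times[0,\infty),&R=\infty.\end{cases}$$

Both sets are nonempty and convex, and $K\subset\widehat K$.

The set $\widehat K$ is closed. This is clear for $R=\infty$. For $R<\infty$, let $(q_j,t_j)\in K$ converge to $(q,t)$. Then $\{Tq_j\}$ is bounded, so it has a weak cluster point. Since $\operatorname{gra}T$, $Z$ and $B^{-1}0$ are weakly closed and the norm is weakly lower semicontinuous, $(q,t)\in K$.

The mapping $(x,t)\mapsto(-h(x),t)$ is Lipschitz and strongly monotone on $\mathscr H\times\mathbb R$. Hence there is a unique $(p,\bar r)\in\widehat K$ with

$$\langle h(p),q-p\rangle-\bar r(t-\bar r)\le0\qquad\forall(q,t)\in\widehat K. \tag{3.7}$$

If $R=\infty$, this means that $\bar r=0$ and (3.6) holds. If $R<\infty$, then $\bar r\ge\ell(p)$, and the choice $(q,t)=(p,\ell(p))$ gives $\bar r=\ell(p)$. Thus (3.7) is equivalent to (3.5) together with $\bar r=\ell(p)$. Under the hypotheses of either (i) or (ii),

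$$(p,\bar r)\in\overline K. \tag{3.8}$$

**Step 2.** We show that the algorithm is well defined and derive the basic estimate.

Let $(q,t)\in K$. Call $\sigma\in E$ *compatible with the level $m$* if $(I-\Pi_m)(Tq-\sigma)=0$. The vector $\sigma=Tq$ is compatible with every level. For compatible $\sigma$, a trial at level $m$ satisfies

$$a-Tq=T_m(w_n-q)+(I-\Pi_m)(s_n-\sigma).$$

Consequently,

$$\langle w_n-q,T_m^*b\rangle+\langle s_n-\sigma,c\rangle+e(t-r_n)=\langle a-Tq,b\rangle+e(t-r_n)\ge2g. \tag{3.9}$$

In the first case of the trial, the inequality is (2.1). In the second case, $e>0$, and $a\ne0$ because $r_n\ge0$. The middle expression is then at least

$$e(\|a\|-\|Tq\|+t-r_n)\ge e(\|a\|-R-r_n)=e^2=2g.$$

If $b\ne0$, then (3.9) shows that $G+\|c\|^2>0$. By Lemma 2.4(iv), (3.2) holds for all small $\lambda>0$. Thus every trial is well defined. We also note that

$$\|b\|=\max\{\|a-Q^B_{\eta_n}a\|,\ \|a\|-R-r_n\}. \tag{3.10}$$

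Now let $\sigma$ be compatible with $m_n$. Put

$$W(x,s,r)=\|x-q\|^2+\Phi(\sigma,s)+(r-t)^2,\qquad V_n=W(x_n,s_n,r_n),$$

and let $s_n'=J_E^{-1}(J_Es_n-\lambda_nc_n)$ and $r_n'=r_n+\lambda_ne_n$. Lemma 2.4(ii), (3.9) and (3.2) give

$$\begin{aligned}
W(z_n,s_n',r_n')&\le W(w_n,s_n,r_n)-4\lambda_ng_n+\lambda_n^2G_n+\Delta(s_n,\lambda_nc_n)\\
&\le W(w_n,s_n,r_n)-(4-\tau_n)\lambda_ng_n.
\end{aligned}$$

Firm nonexpansiveness gives $\|u_n-q\|^2\le\|z_n-q\|^2-\|u_n-z_n\|^2$. Put

$$\Sigma_n=\sum_{i=1}^n\delta_{n,i}(1-k_i)\|u_n-v_{n,i}\|^2.$$

By the Cauchy–Schwarz inequality and (2.2),

$$\|y_n-u_n\|^2\le\kappa_n\Sigma_n,\qquad \|y_n-q\|^2\le\|u_n-q\|^2-(1-\kappa_n)\Sigma_n. \tag{3.11}$$

Define

$$d_n=\lambda_ng_n+\|u_n-z_n\|^2+\Sigma_n.$$

Choose $\nu>0$ and $n_0$ such that $2\nu\le\min\{1,4-\tau_n,1-\kappa_n\}$ and $\alpha_n\le\frac12$ for $n\ge n_0$. None of $d_n,\nu,n_0$ depends on $(q,t,\sigma)$. For $n\ge n_0$, the preceding inequalities and $\|w_n-x_n\|\le\xi_n$ yield

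$$W(y_n,s_n',r_n')\le V_n+2\xi_n\sqrt{V_n}+\xi_n^2-2\nu d_n. \tag{3.12}$$

Next, write

$$x_{n+1}-q=\big[\alpha_n\gamma(f(x_n)-f(q))+(I-\alpha_nD)(y_n-q)\big]+\alpha_nh(q).$$

The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, Lemma 2.5 and the convexity of the square give

$$\|x_{n+1}-q\|^2\le\alpha_n\gamma\rho\|x_n-q\|^2+(1-\alpha_n\bar\gamma)\|y_n-q\|^2+2\alpha_n\langle h(q),x_{n+1}-q\rangle.$$

In the same way,

$$(r_{n+1}-t)^2\le(1-\alpha_n)(r_n'-t)^2-2\alpha_nt(r_{n+1}-t),$$

and Lemma 2.4(iii) gives

$$\Phi(\sigma,s_{n+1})\le(1-\alpha_n)\Phi(\sigma,s_n')+\alpha_n\|\sigma\|^2.$$

Add these three inequalities, and use $\frac12\le1-\alpha_n\le1-\alpha_n\bar\gamma$ and (3.12). With

$$L_n(q,t)=\langle h(q),x_{n+1}-q\rangle-t(r_{n+1}-t),$$

we obtain

$$V_{n+1}\le(1-\mu\alpha_n)V_n+2\xi_n\sqrt{V_n}+\xi_n^2+\alpha_n\|\sigma\|^2+2\alpha_nL_n(q,t)-\nu d_n \tag{3.13}$$

whenever $n\ge n_0$ and $\sigma$ is compatible with $m_n$.

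**Step 3.** We show that $\{x_n\}$, $\{w_n\}$, $\{s_n\}$ and $\{r_n\}$ are bounded.

Fix $(q,t)\in K$ and take $\sigma=Tq$. By (3.13) and $(C_2)$, there is a constant $C$ such that

$$V_{n+1}\le(1-\mu\alpha_n)V_n+C\alpha_n\big(1+\sqrt{V_n}+\sqrt{V_{n+1}}\big),\qquad n\ge n_0.$$

If $V_{n+1}\ge V_n$, this implies $\mu V_{n+1}\le C(1+2\sqrt{V_{n+1}})$, so $V_{n+1}\le C'$ for a constant $C'$. Therefore $V_{n+1}\le\max\{V_n,C'\}$ for all $n\ge n_0$. The claim follows from Lemma 2.4(i).

**Step 4.** We show that $m_n\to\infty$.

Fix $m$, and consider the quantities that a trial at level $m$ would produce at iteration $n$, whether or not it is performed. By Step 3, $a$ is bounded in $n$. For $q\in\Omega$, we have $\|a-Q^B_{\eta_n}a\|\le\|a-Tq\|$ by (2.1), and $F_n\le\|w_n-q\|^2$. Hence $b$, $c$, $G$ and $F_n$ are bounded in $n$.

Consider those $n$ for which the last test in (3.3) fails. For them, $g\ge g_*$ with a constant $g_*>0$. By $(C_3)$, the first number in (3.1) is at least a constant $\lambda_*>0$. By Lemma 2.4(iv), there is a constant $\lambda_{**}>0$ such that (3.2) holds for every $\lambda\in(0,\lambda_{**}]$. The selected step therefore satisfies

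$$\lambda g\ge g_*\min\{\lambda_*,\lambda_{**}/2\}.$$

The right side exceeds $m\alpha_n$ for large $n$.

Thus each fixed level is acceptable for all large $n$. Given $M$, it follows that $m_n\ge\min\{m_{n-1}+1,M\}$ for all large $n$. Hence $m_n\ge M$ eventually.

**Step 5.** We show that if $d_n/\alpha_n$ is bounded on an infinite set $N$ of indices, then every weak cluster point $(x,r)$ of $\{(x_{n+1},r_{n+1})\}_{n\in N}$ belongs to $\widehat K$.

All limits in this step are taken along a subsequence of $N$ that realizes the cluster point. We have $d_n\to0$. By (3.2) and $\Delta\ge0$,

$$\|z_n-w_n\|^2+(r_n'-r_n)^2=\lambda_n^2G_n\le\tau_nd_n\to0.$$

Also $u_n-z_n\to0$, and $y_n-u_n\to0$ by (3.11). Hence $x_{n+1}-y_n=\alpha_n(\gamma f(x_n)-Dy_n)\to0$. It follows that $w_n\rightharpoonup x$, $u_n\rightharpoonup x$ and $r_n\to r\ge0$.

Since $(z_n-u_n)/\phi_n\in Au_n$ tends to zero, $0\in Ax$. Since $\Sigma_n\to0$, condition $(C_1)$ gives $u_n-v_{n,i}\to0$ for each $i$. Demiclosedness now shows that $x\in Z$.

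Because $m_n\to\infty$ and $\lambda_ng_n/\alpha_n$ is bounded, the first two tests in (3.3) eventually fail at the level $m_n$. The last one must therefore hold, and

$$\|b_n\|(1+\|a_n\|)\le1/m_n\to0.$$

Put $\hat a_n=Q^B_{\eta_n}a_n$ and $\hat b_n=J_E(a_n-\hat a_n)/\eta_n\in B\hat a_n$. By (3.10),

$$\|a_n-\hat a_n\|\to0,\qquad \|\hat b_n\|(1+\|\hat a_n\|)\to0. \tag{3.14}$$

For $\psi\in\mathscr C$, we eventually have $\Pi_{m_n}^*\psi=\psi$, and then

$$\langle a_n,\psi\rangle=\langle w_n,T^*\psi\rangle\to\langle x,T^*\psi\rangle. \tag{3.15}$$

*Case 1: $R=\infty$.* Let $\psi\in B\omega\cap\mathscr C$. Monotonicity, (3.14) and (3.15) give

$$0\le\langle\omega-\hat a_n,\psi-\hat b_n\rangle\to\langle\omega,\psi\rangle-\langle x,T^*\psi\rangle.$$

Hence $x\in\Omega_w$. Boundedness of $\{a_n\}$ is not needed here.

*Case 2: $R<\infty$.* By (3.10),

$$\|a_n\|\le R+r_n+\|b_n\|. \tag{3.16}$$

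After passing to a further subsequence, $a_n\rightharpoonup\omega$ with $\|\omega\|\le R+r$. By (3.15) and (2.3), $x\in\operatorname{dom}T$ and $Tx=\omega$. By (3.14), $0\in B\omega$. Hence $(x,r)\in K$.

**Step 6.** We prove (i) and (ii). We first claim that

$$\limsup_{n\to\infty}\Big(2L_n(p,\bar r)-\nu\frac{d_n}{\alpha_n}\Big)\le0. \tag{3.17}$$

Otherwise the expression is at least some $\varepsilon_0>0$ on an infinite set $N$. Since $\{L_n(p,\bar r)\}$ is bounded, so is $d_n/\alpha_n$ on $N$. Steps 3 and 5 then give $(x,r)\in\widehat K$ with

$$\langle h(p),x-p\rangle-\bar r(r-\bar r)\ge\varepsilon_0/2.$$

This contradicts (3.7).

Let $0<\varepsilon\le1$. By (3.8), choose $(q,t)\in K$ within distance $\varepsilon$ of $(p,\bar r)$. By Step 3 and the Lipschitz continuity of $h$, there is a constant $M$, independent of $n$ and $\varepsilon$, such that

$$|L_n(q,t)-L_n(p,\bar r)|\le M\varepsilon.$$

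Choose $\omega\in E_0$ with $\|Tq-\omega\|\le\varepsilon$, and now take $\sigma=Tq-\omega$. By Step 4, this $\sigma$ is compatible with $m_n$ for all large $n$. The corresponding sequence $\{V_n\}$ is bounded by Step 3. Therefore (3.13), (3.17), $(C_2)$ and Lemma 2.6 give

$$\limsup_{n\to\infty}\big(\|x_n-q\|^2+(r_n-t)^2\big)\le\limsup_{n\to\infty}V_n\le\frac{\varepsilon^2+2M\varepsilon}{\mu}.$$

Letting $\varepsilon\downarrow0$, we obtain $x_n\to p$ and $r_n\to\bar r$.

If $\ell(p)=0$, then (3.5) is (1.4). A solution $p^*$ of (1.4) with $\ell(p^*)=0$ satisfies (3.5), so it equals $p$. In case (ii), both $p$ and any solution of (1.4) solve the variational inequality over $\overline\Omega$, whose solution is unique.

**Step 7.** We prove (iii).

If $N_0$ were finite, then $d_n\ge\lambda_ng_n\ge m_n\alpha_n$ for all large $n$. By Steps 3 and 4, (3.13) with $\sigma=Tq$ would give $V_{n+1}\le V_n-\alpha_n$ eventually. This is impossible because $\sum\alpha_n=\infty$.

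Along $N_0$, (3.16) gives

$$\limsup\|a_n\|\le R+\ell(p)=\max\{R,\|Tp\|\}.$$

By (3.15) with $x=p$ and by (2.3), the only weak cluster point of $\{a_n\}_{n\in N_0}$ is $Tp$. If $\|Tp\|\ge R$, then $\limsup\|a_n\|\le\|Tp\|$ along $N_0$, and uniform convexity gives strong convergence. □

The density condition in Theorem 3.2(ii) is automatic in two important cases.

**Corollary 3.4.** *Assume $(A_1)$–$(A_5)$ and $(C_1)$–$(C_3)$, and suppose that either*

(a) *$T$ is bounded and $\Pi_m=I$ for all $m$, or*

(b) *$0$ is an interior point of the range of $B$.*

*Then $\Omega_w=\Omega$, and Algorithm 3.1 with $R=\infty$ converges strongly to the unique solution of (1.4).*

Condition (b) holds when $B$ is coercive or has bounded domain, since $B$ is then surjective.

*Proof.* Let $x\in\Omega_w$. In case (a), $\mathscr C=E^*$, so $\langle\omega-Tx,\psi\rangle\ge0$ for all $(\omega,\psi)\in\operatorname{gra}B$. Maximality gives $0\in BTx$.

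In case (b), we use the fact that a monotone operator is locally bounded at interior points of its domain [14]. Applied to $B^{-1}$, it gives $\varepsilon,M>0$ such that, for $\|\psi\|\le\varepsilon$, the set $B^{-1}\psi$ is nonempty and lies in the ball of radius $M$. The definition of $\Omega_w$ and homogeneity yield

$$|\langle x,T^*\psi\rangle|\le M\|\psi\|\qquad\forall\psi\in\mathscr C.$$

By reflexivity, this functional on $\mathscr C$ is represented by an element of $E$. Thus $x\in\operatorname{dom}T$ by (2.3).

Fix $\psi\in\mathscr C$ and choose $\omega_j\in B^{-1}(\psi/j)$ for large $j$. Then $\langle Tx,\psi\rangle\le\langle\omega_j,\psi\rangle$, and $\{\omega_j\}$ has a weak cluster point in $B^{-1}0$. Hence

$$\langle Tx,\psi\rangle\le\sup_{\omega\in B^{-1}0}\langle\omega,\psi\rangle.$$

Since $B^{-1}0$ is bounded and $\mathscr C$ is dense, this holds for all $\psi\in E^*$. The separation theorem gives $Tx\in B^{-1}0$.

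In both cases $\Omega_w=\Omega$, and Theorem 3.2(ii) applies. □

**Remark 3.5.** Even without the density condition, the limit $p_R$ in Theorem 3.2(i) tends, as $R\to\infty$, to the solution $\bar p$ of the variational inequality over $\overline\Omega$. Indeed, for $q\in\Omega$ and $R\ge\|Tq\|$, (3.5) and strong monotonicity give

$$\mu\|p_R-q\|^2\le\langle h(q),p_R-q\rangle.$$

Thus $p_R$ is bounded for large $R$. Since $\langle h(\bar p),p_R-\bar p\rangle\le0$, the right side is at most $M\|q-\bar p\|$ when $\|q-\bar p\|\le1$, with $M$ independent of $q$ and of large $R$. Now let $R\to\infty$ and then $q\to\bar p$.

We next show that, for unbounded $T$, solvability of (1.4) alone does not allow its solution to be computed. By a *method* we mean a deterministic procedure that may use complete knowledge of $T,A,B,D,f,\gamma$, but consults only finitely many of the mappings $S_i$ before producing each iterate.

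**Theorem 3.6.** *Let $\mathscr H$ be separable, and let $T$ be any closed, densely defined, unbounded operator into $E$. There are $A,B,D,f,\gamma$ as in $(A_3)$ and $(A_4)$ with the following property. No method converges, even weakly, to the solution of (1.4) for every family $\{S_i\}$ of orthogonal projections for which (1.4) is solvable.*

*Proof.* By the closed graph theorem, there is a unit vector $v\notin\operatorname{dom}T$. Choose $u\in\operatorname{dom}T$ with $\langle u,v\rangle=1$. Take $A=0$, $B=0$, $D=I$, $\gamma=1$ and $f\equiv u$.

The map $x\mapsto x-\langle x,v\rangle u$ shows that $\operatorname{dom}T\cap v^\perp$ is dense in $v^\perp$. Hence $v^\perp$ has an orthonormal basis $\{\mathbf e_j\}\subset\operatorname{dom}T$. Let $P_k$ be the orthogonal projection onto $\{\mathbf e_1,\dots,\mathbf e_k\}^\perp$. For a nondecreasing sequence $k(\cdot)$ of positive integers, put $S_i=P_{k(i)}$.

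- If $k(\cdot)$ is bounded with maximum $k$, then (1.4) has the solution $p=P_ku\in\operatorname{dom}T$, and $\langle p,v\rangle=1$.
- If $k(\cdot)$ is unbounded, then $\Omega=\mathbb Rv\cap\operatorname{dom}T=\{0\}$, and $p=0$.

Suppose that a method succeeds for all these families. Run it with a bounded sequence until $\langle x_n,v\rangle>2/3$. Keep an initial segment of the sequence that contains all indices consulted so far, and extend it to an unbounded sequence. The run up to this point is unchanged, and at a later time $\langle x_n,v\rangle<1/3$. Keep a longer initial segment containing all consulted indices, extend it to a bounded sequence, and repeat.

The initial segments define one nondecreasing sequence for which $\langle x_n,v\rangle$ does not converge. Since (1.4) is solvable for that sequence too, this is a contradiction. □

**Remark 3.7.** Theorem 3.2 compares with [18, Theorem 3.2] as follows.

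(a) It contains that theorem. If $T$ is bounded, $\Pi_m=I$ and $R=\infty$, then $c_n$, $e_n$, $s_n$ and $r_n$ vanish and the level has no effect. The step size is (3.1) with $j=0$, which is the step size of [18]. Thus (3.4) is exactly (1.3), and Corollary 3.4(a) applies.

(b) Bounded operators are replaced by closed, densely defined operators with an admissible sequence. No bound on $\|T_m\|$ or $\|\Pi_m\|$, no rate of approximation and no modulus of convexity is used by the algorithm.

(c) The set $\Omega$ need not be closed, and the limit in part (ii) may lie outside $\operatorname{dom}T$ (Example 4.2).

(d) Condition $(C_1)$ allows $\sup_ik_i=1$. It follows from the condition in [18], where $k=\sup_ik_i<1$ and $\liminf_n(\delta_{n,0}-k)\delta_{n,i}>0$, because $\kappa_n\le(1-\delta_{n,0})/(1-k)$. This refinement is elementary; compare the results on convex combinations in [7].

## 4. Examples

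The first example shows that (1.3) has to be modified for unbounded operators, even when all of its steps are defined.

**Example 4.1.** Let $\mathscr H=E=\ell^2$, with unit vectors $\mathbf e_j$, and let $c_{00}$ be the subspace of finitely supported sequences. Consider the expression

$$(\mathcal Lx)(j)=4^j\big(x(j+1)-\tfrac12x(j)\big),\qquad j\ge1.$$

Let $T_{\max}$ be $\mathcal L$ on $\{x\in\ell^2:\mathcal Lx\in\ell^2\}$, and let $T_{\min}$ be the closure of its restriction to $c_{00}$. Take $A=0$, $B=I$, $S_i=I$, $D=I$, $\gamma=1$, $f\equiv\mathbf e_1$ and $x_1=x_2=0$. Then (1.3) is well defined for both operators, but fails to converge to the solution of (1.4) for at least one of them. Algorithm 3.1 with $R=\infty$ converges to that solution for both.

*Solution.* Both operators are closed and densely defined, and $\Omega$ is the kernel. The kernel of $T_{\max}$ is spanned by $(2^{-j})_{j\ge1}$. For $x\in c_{00}$, telescoping gives

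$$x(1)=-\sum_{j\ge1}2^{-j}(\mathcal Lx)(j).$$

This identity extends to $\operatorname{dom}T_{\min}$, so $T_{\min}$ is injective. The solution $P_\Omega\mathbf e_1$ of (1.4) is therefore zero for $T_{\min}$ and nonzero for $T_{\max}$.

The two operators agree on $c_{00}$ and preserve it. Both adjoints send $\mathbf e_j$ to $4^j(\mathbf e_{j+1}-\frac12\mathbf e_j)$. Hence (1.3) generates the same sequence in $c_{00}$ for both operators, and this sequence cannot have both limits. The last assertion follows from Lemma 2.3 and Corollary 3.4(b).

The second example gives the algorithm in concrete form for constraints on a derivative.

**Example 4.2.** Let $\mathscr H=L^2(0,\pi)$, $E=L^\beta(0,\pi)$ with $1<\beta<\infty$, and $Tx=x'$ on $W^{1,\beta}(0,\pi)$. Then $T^*\psi=-\psi'$ on $H_0^1(0,\pi)$. Let $\Pi_m$ be the $m$th partial sum operator of the sine series. Sine polynomials are dense in $L^\beta$ and in $H^1_0$, so $\{\Pi_m\}$ is admissible, and

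$$(T_mx)(t)=-\frac2\pi\sum_{j=1}^mj\Big(\int_0^\pi x(s)\cos js\,ds\Big)\sin jt.$$

Let $B$ be the normal cone operator of a set $C\subset E$. Take $R=\infty$ and parameters as in Theorem 3.2.

(a) Let $C=\{\omega:\omega_-\le\omega\le\omega_+\}$, where $\omega_-\le\omega_+$ belong to $L^\beta$. For all $A,S_i,D,f,\gamma$ satisfying $(A_2)$–$(A_5)$, the algorithm converges strongly to the solution of (1.4) under the constraint $\omega_-\le x'\le\omega_+$.

(b) Let $C=\{\omega:\omega\ge0\}$, $A=0$, $S_i=I$, $D=I$, $\gamma=1$ and $f\equiv u\in L^2$. Then the algorithm converges strongly to the nondecreasing function nearest to $u$ in $L^2$.

*Solution.* In both cases $Q^B_\eta$ is the metric projection onto $C$, which is pointwise truncation. In (a), $B$ has bounded domain, so Corollary 3.4(b) applies.

In (b), every $x\in\Omega_w$ satisfies $-\int x\psi'\le0$ for all sine polynomials $\psi\le0$, since such a $\psi$ belongs to $B0\cap\mathscr C$. A nonpositive $\psi\in C_c^\infty(0,\pi)$ can be written as $\chi(\cos t)\sin t$ with $\chi\le0$ smooth on $[-1,1]$. Approximating $\chi$ in $C^1$ by its Bernstein polynomials shows that the inequality holds for this $\psi$ as well. Thus $x$ is nondecreasing.

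By truncation and mollification, every nondecreasing $L^2$ function is an $L^2$ limit of nondecreasing Lipschitz functions, and these belong to $\Omega$. Hence $\Omega_w=\overline\Omega$ is the cone of nondecreasing functions, and Theorem 3.2(ii) applies. If $u$ is a nondecreasing step function with a jump, the limit is $u$, which does not belong to $\operatorname{dom}T$.
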